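# Horizon-Free Filtering, Estimation and Classification using Martingale Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output Neural Jump ODEs learn the optimal filter from sample paths by minimizing an objective function, and the choice of this objective is delicate (Heiss et al., 2024). We determine how accurately a filter can be learned as a whole process, and by which training criterion. Given $N$ paths, a bounded output and $m$ candidate models, one of which is correct, we learn the filter with an error of order $\sqrt{\log m/N}$ uniformly along the path. The bound does not depend on the number of observations and needs no Markov, mixing or stability assumption. It extends to misspecified models, dependent training paths and optimal stopping. For a constant scalar output, the minimax error in *any* path norm is $K\sqrt{\log m/N}$ up to universal factors, where $K$ is the best constant in the martingale inequality for that norm. No objective function achieves the uniform rate. We show that the consistent objective functions are exactly the sums of Bregman scores, and that each strictly consistent one needs of order $n$ paths on a problem with $n$ prediction points where of order $\log n$ paths suffice.

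## 1 Introduction

In health monitoring, credit risk and many other fields, a hidden quantity has to be estimated online from irregular and incomplete observations. The $L^2$-optimal estimate is its conditional expectation given the observations so far, called the filter. Classical methods compute the filter from a known model, while data-driven methods learn it from recorded paths.

Neural Jump ODEs (NJODEs), introduced by Herrera et al. (2021) and generalized by Krach et al. (2022), are one such method. Heiss et al. (2024) extended them to input-output systems and proved asymptotic convergence at each observation time. They also met a dilemma. Let $\eta_-$ and $\eta$ be the predictions of an output $v$ just before and just after an observation. The earlier objective

$$(|v-\eta|+|v-\eta_-|)^2 \tag{1}$$

learns jumps quickly because of its $L^1$ aspect, but in an input-output system its minimizer need not be the filter. Their replacement

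$$|v-\eta|^2+|v-\eta_-|^2 \tag{2}$$

has the right minimizer and loses the $L^1$ aspect. This raises the question of how a filter should be trained.

The answer depends on how the filter is used. A user watches it and acts at a moment that depends on its values, so the relevant error is the largest one along the path. Least squares controls the average error over the $n$ prediction points, and passing to the maximum can cost a factor $\sqrt n$. We show that a factor of essentially this size is unavoidable for every objective function, and that a different training principle removes it.

### 1.1 Applications

A uniform error bound holds at every random time, for example when an estimated health risk or default probability first exceeds an alarm level. Bounds in variation norms also control the moves of the learned filter, and therefore exclude repeated overshooting and reverting. The same method learns the value process of an optimal stopping problem under partial information.

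### 1.2 Contribution

1. We introduce the *market filter* (Section 3), in which candidate models, such as NJODEs, trade against each other. Theorem 4.1 is an oracle inequality for its uniform error. Its constants are $5$ and $8$, even for infinitely many observations.
2. For a constant scalar output, Theorem 4.4 gives the minimax rate in every path norm. Horizon-free learning in a norm is equivalent to a horizon-free martingale inequality for it. In particular, it is possible in $\alpha$-variation exactly when $\alpha>2$.
3. Theorem 6.1 characterizes all consistent objective functions, assuming only continuity. None couples two predictions and none has an $L^1$ aspect, so (1) cannot be repaired.
4. Theorem 6.2 separates all these objective functions from the market filter by an exponential gap in the number of training paths.

These results concern the amount of data needed. We make no claim of efficient computation over a full class of neural networks.

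### 1.3 Related Work

The guarantees for NJODEs in the works above, in Andersson et al. (2024) and in Krach et al. (2026) are asymptotic. Horvath et al. (2026) give rates for signature regression. Cheikhi and Russo (2023) show that temporal difference learning can improve on direct regression for Markov chains. Foster et al. (2024) obtain horizon-free bounds in imitation learning through a likelihood, which a candidate filter does not provide. To our knowledge, the pathwise rates below are new.

For one prediction, the characterization by Bregman scores is due to Savage (1971); see also Banerjee et al. (2005). Fissler and Ziegel (2016) study several predictions based on the same information, and Chambers and Lambert (2021) study richer dynamic reports. What Theorem 6.1 adds is that growing information forces additivity.

Our constructions use several known ideas. Prediction by market clearing appears in Vovk et al. (2005), Barbu and Lay (2012) and Garrabrant et al. (2016). The wealth update is that of Cesa-Bianchi et al. (2007). Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006), and Li and Jun (2025) use a min-max betting criterion for a single prediction.

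Pathwise martingale inequalities are developed in Acciaio et al. (2013) and Beiglböck and Nutz (2014). Rakhlin and Sridharan (2017) and Foster et al. (2018) relate them to online regret. There the martingale runs across training examples, whereas here it runs inside each path and determines the norm in which learning is possible.

## 2 Problem Setting

### 2.1 Prediction Points, Information and Observation Mask

A path has prediction points $k=1,\dots,n$. The inputs available at point $k$ generate a $\sigma$-algebra $\mathcal A_k$, increasing in $k$. The number $n$ may be random or infinite, provided $\{k\le n\}\in\mathcal A_k$. Sums and suprema over $k$ run over $k\le n$. The output is $V_k\in\mathbb R^d$ and the filter is

$$\hat V_k:=\mathbb E[V_k\mid\mathcal A_k].$$

In Heiss et al. (2024), the prediction points are $t_1-,t_1,t_2-,t_2,\dots$, where the $t_i$ are the observation times.

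During training, a mask $M_k\in\{0,1\}^d$ indicates which coordinates of $V_k$ are recorded. These records are used only after the path has ended. A *predictor* computes its value at point $k$ measurably from the inputs available at $k$. We fix a countable family $(G^\theta)_{\theta\in\Theta}$ of predictors, such as NJODEs with rational weights, and a strictly positive probability vector $\pi$ on $\Theta$.

### 2.2 Notation and Assumptions

Let $|\cdot|$ be the $\ell^q$ norm for some $1<q<\infty$, with dual norm $|\cdot|_*$. Let $s(z)$ be the gradient of $|\cdot|$ at $z\neq0$, so that $|s(z)|_*=1$ and $\langle s(z),z\rangle=|z|$. Set $s(0)=0$. The element-wise product is $\odot$, and a superscript $j$ refers to the $j$-th of $N$ training paths.

**Assumption 1.** All $V_k$ and $G_k^\theta$ lie in a compact convex set $\mathcal V$ of diameter at most $1$.

**Assumption 2.** For some $p>0$ and all $j,k,i$, we have $\mathbb P(M^j_{k,i}=1\mid\mathcal A^j_k,V^j_k)=p$.

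**Assumption 3.** The records of the paths $1,\dots,j-1$ are $\mathcal A_1^j$-measurable.

**Remark 2.1.** For i.i.d. paths, adding the earlier records to $\mathcal A_k^j$ does not change the filter, so Assumption 3 is no restriction. In general the paths may be dependent, and observations may be scheduled in response to the learner's own predictions.

In the i.i.d. case we write $\|X\|_{\mathcal S}:=(\mathbb E\sup_k|X_k|^2)^{1/2}$, where the expectation covers the training data and a new path.

## 3 The Market Filter for Input-Output Processes

To compare two predictors uniformly, one would like to test them where they differ most. That point is not a stopping time, so the residual $V-\hat V$ need not be centered there. Instead, each model will trade whenever its disagreement with the current prediction sets a new record. The prediction is the price at which these trades cancel.

Let $\mathcal V':=\{x:|x-v|\le2\text{ for all }v\in\mathcal V\}$.

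**Definition 3.1 (Market filter).** Let $W$ be a probability vector on $\Theta$, and set $r_0(\theta)=0$. At point $k$, let $\hat G_k=\hat G_k^W$ minimize

$$\Phi_k(x):=\frac12\sum_\theta W(\theta)\big(|G_k^\theta-x|-r_{k-1}(\theta)\big)_+^2$$

over $\mathcal V'$, choosing the minimizer of least Euclidean norm. Then set

$$r_k(\theta):=r_{k-1}(\theta)\vee|G_k^\theta-\hat G_k|,\qquad a_k:=r_k-r_{k-1},\qquad h_k(\theta):=a_k(\theta)\,s(G_k^\theta-\hat G_k).$$

The gain of model $\theta$ on the path is

$$\Gamma(\theta):=\sum_k\gamma_k(\theta),\qquad\gamma_k(\theta):=\langle h_k(\theta),M_k\odot(V_k-\hat G_k)\rangle .$$

Training starts from $W_1=\pi$. On path $j$ it predicts with $\hat G^j:=\hat G^{W_j}$ and then updates

$$W_{j+1}(\theta):=W_j(\theta)\big(1+\Gamma^j(\theta)/16\big).$$

On a new path we use $\bar G:=\frac1N\sum_{j=1}^N\hat G^{W_j}$.

The market filter is a predictor. Besides the models' hidden states, it updates one running maximum per model along a path. Write $r:=\sup_kr_k$. Since $r\le2$, we have $|\Gamma|\le2r\le4$, so the weights stay positive.

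**Lemma 3.2.** *On every path, $\sum_\theta W(\theta)h_k(\theta)=0$ for all $k$. Hence each $W_j$ is a probability vector. Moreover, for every $\theta$,*

$$Q:=\sum_k\langle h_k,G_k^\theta-\hat G_k\rangle=\sum_ka_kr_k\ge\frac{r^2}2. \tag{3}$$

*Proof.* A point outside $\mathcal V'$ has distance more than $1$ from every $G_k^\theta$, so it is no better for $\Phi_k$ than a point of $\mathcal V$. Thus $\hat G_k$ is a global minimizer of the continuously differentiable function $\Phi_k$. The gradient there is $-\sum_\theta W(\theta)h_k(\theta)$, which therefore vanishes. This gives $\sum_\theta W(\theta)\Gamma(\theta)=0$.

If $a_k>0$, then $|G_k^\theta-\hat G_k|=r_k$. This proves the equality in (3). The inequality follows from $a_kr_k\ge(r_k^2-r_{k-1}^2)/2$. ∎

## 4 Convergence Guarantees

### 4.1 Convergence Uniformly along the Path

**Theorem 4.1.** *Under Assumptions 1 to 3, for every $\theta\in\Theta$ and $N\ge1$,*

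$$\Big(\frac1N\sum_{j=1}^N\mathbb E\sup_k|\hat G_k^j-\hat V_k^j|^2\Big)^{1/2}\le5\Big(\frac1N\sum_{j=1}^N\mathbb E\sup_k|G_k^{\theta,j}-\hat V_k^j|^2\Big)^{1/2}+8\sqrt{\frac{\log(1/\pi(\theta))}{pN}} .$$

*If the paths are i.i.d., then*

$$\|\bar G-\hat V\|_{\mathcal S}\le\inf_{\theta\in\Theta}\Big\{5\|G^\theta-\hat V\|_{\mathcal S}+8\sqrt{\frac{\log(1/\pi(\theta))}{pN}}\Big\}. \tag{4}$$

*Proof.* Fix $\theta$ and put $e:=\sup_k|G_k^\theta-\hat V_k|$. We omit $j$ in the first two steps. All series are dominated by a constant multiple of $\sum_ka_k=r\le2$, so sums and expectations can be interchanged.

**Step 1: The expected gain.** Both $h_k$ and $\hat G_k$ are $\mathcal A_k$-measurable. By Assumption 2,

$$\mathbb E[\gamma_k\mid\mathcal A_k]=p\langle h_k,\hat V_k-\hat G_k\rangle\ge p\langle h_k,G_k^\theta-\hat G_k\rangle-p\,a_ke.$$

Summing gives

$$\mathbb E\Gamma\ge p\,\mathbb E[Q-re]. \tag{5}$$

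**Step 2: The second moment of the gain.** Hölder's inequality gives $\sum_i|h_{k,i}|\,|V_{k,i}-\hat G_{k,i}|\le2a_k$. Hence $|\gamma_k|\le2a_k$ and $\mathbb E[|\gamma_k|\mid\mathcal A_k]\le2pa_k$. It follows that

$$\Gamma^2\le2\sum_k|\gamma_k|\sum_{l\le k}|\gamma_l|\le4\sum_k|\gamma_k|r_k,\qquad\text{so}\qquad\mathbb E\Gamma^2\le8p\,\mathbb EQ. \tag{6}$$

**Step 3: No model owns more than the whole market.** By Lemma 3.2,

$$\pi(\theta)\prod_{j=1}^N(1+\Gamma^j/16)=W_{N+1}(\theta)\le1.$$

Use $\log(1+z)\ge z-z^2$ for $|z|\le1/4$, followed by (5), (6) and (3):

$$16\log\frac1{\pi(\theta)}\ge\sum_j\mathbb E\Big[\Gamma^j-\frac{(\Gamma^j)^2}{16}\Big]\ge p\sum_j\mathbb E\Big[\frac{(r^j)^2}4-r^je^j\Big].$$

Let $\bar r^2$ and $\bar e^2$ be the averages over $j$ of $\mathbb E(r^j)^2$ and $\mathbb E(e^j)^2$. By Cauchy–Schwarz,

$$\bar r^2\le4\bar r\bar e+\frac{64\log(1/\pi(\theta))}{pN}.$$

Thus $\bar r\le4\bar e+8\sqrt{\log(1/\pi(\theta))/(pN)}$. The first claim follows because $\sup_k|\hat G^j_k-\hat V^j_k|\le r^j+e^j$.

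**Step 4: A new path.** In the i.i.d. case, $W_j$ is independent of path $j$. So $\hat G^{W_j}$ has the same expected squared error on path $j$ as on a new path. Convexity of $x\mapsto\sup_k|x_k|^2$ gives (4). ∎

### 4.2 The Optimal Rate in Every Path Norm

In this subsection, $n$ is deterministic and finite, the paths are i.i.d. and $p=1$. The output $V_k=V\in[0,1]$ is constant in time, as in parameter filtering and in the classification of a whole path. The filter is then a martingale.

Let $\|\cdot\|$ be any norm on $\mathbb R^n$. Let $K$ be the smallest constant such that

$$\mathbb E\|X\|^2\le K^2\,\mathbb EX_n^2 \tag{7}$$

for all square-integrable martingales $X=(X_1,\dots,X_n)$. Define the minimax error

$$R(m,N):=\sup_{|\mathcal G|\le m}\ \inf_{\tilde G}\ \sup_{\mathbb P:\ \hat V\in\mathcal G}\mathbb E\|\tilde G-\hat V\|.$$

Here $\mathcal G$ ranges over classes of $[0,1]$-valued predictors on arbitrary input spaces, and $\tilde G$ over all rules that turn $N$ training paths into a predictor.

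For $x\in\mathbb R^n$, let $x^{[l]}:=(x_{k\wedge l})_{k\le n}$ be the stopped path. Define

$$\nu(x):=\max_l\big(\|x^{[l]}\|/K\vee|x_l|\big),\qquad\nu_k(x):=\nu(x^{[k]}).$$

Then $\nu$ is a norm. Applying (7) to a random sign times $\mathbf 1_{[k,n]}$ shows that $\nu(\mathbf 1_{[k,n]})=1$. For a martingale $X$, the sequence $(X^{[l]})_l$ is an $\mathbb R^n$-valued martingale. These facts and Doob's $L^2$ inequality give

$$\nu_1(x)=|x_1|,\qquad\nu_k(x)\le\nu_{k+1}(x)\le\nu_k(x)+|x_{k+1}-x_k|,\qquad\mathbb E\nu(X)^2\le8\,\mathbb EX_n^2. \tag{8}$$

We need two lemmas, proven in Appendix A. The first turns (7) into a trading strategy and takes the place of (3).

**Lemma 4.2.** *There are Borel functions $H_k=H_k(x_1,\dots,x_k)$, with $H_0=0$, such that for all $x$ and $k$,*

$$|H_k|\le72\,\nu_k(x),\qquad\sum_{l\le k}(H_l-H_{l-1})x_l\ge\tfrac12\nu_k(x)^2.$$

**Lemma 4.3.** *There is a martingale with $|X_k|\le1$ for all $k$ and $\mathbb P(\|X\|\ge K/12)\ge1/8$.*

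**Theorem 4.4.** *There are universal constants $c,C>0$ such that for every $n$, every norm on $\mathbb R^n$, every $m\ge2$ and every $N\ge1$,*

$$c\,K\sqrt{1\wedge\frac{\log m}N}\ \le\ R(m,N)\ \le\ C\,K\sqrt{1\wedge\frac{\log m}N}.$$

*Proof.* **Step 1: A duel between two models.** For $f,g\in\mathcal G$, evaluate $H_k$ and $\nu_k$ along $x=f-g$. Put

$$I_k:=\sum_{l<k}H_l(f_{l+1}-f_l),\qquad\tau:=\min\{k:\nu_k\ge1\text{ or }|I_k|\ge1\}\wedge n,$$

$$J:=I_\tau+H_\tau(V-f_\tau),\qquad\Gamma(f,g):=\tfrac12\nu_\tau^2+J.$$

By (8) and Lemma 4.2, $\nu_\tau\le3$, $|I_\tau|\le73$ and $|\Gamma(f,g)|\le300$. Summation by parts gives $J=\sum_{l\le\tau}(H_l-H_{l-1})(V-f_l)$. Lemma 4.2 therefore implies

$$\Gamma(f,g)\le\sum_{l\le\tau}(H_l-H_{l-1})(V-g_l).$$

If $g=\hat V$, the right side has mean zero. With $\beta:=10^{-5}$, we obtain

$$\mathbb E[1+\beta\Gamma(f,\hat V)]\le1\qquad\text{for all }f\in\mathcal G. \tag{9}$$

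**Step 2: The true filter wins its duels.** Let $f=\hat V$, $f_{n+1}:=V$, $\nu_0:=0$ and $\rho(g):=\mathbb E\nu_\tau^2$. Then $J=\sum_{l\le n}H_{l\wedge\tau}(f_{l+1}-f_l)$ is a martingale transform. Thus $\mathbb EJ=0$ and

$$\mathbb EI_\tau^2\le\mathbb EJ^2\le72^2\,\mathbb E\sum_l\nu_{l\wedge\tau}^2(f_{l+1}-f_l)^2=72^2\,\mathbb E\sum_k\big(\nu_{k\wedge\tau}^2-\nu_{(k-1)\wedge\tau}^2\big)\operatorname{Var}(V\mid\mathcal A_k)\le36^2\rho(g).$$

Consequently $\mathbb E\Gamma(\hat V,g)=\rho(g)/2$ and $\mathbb E\Gamma(\hat V,g)^2\le2600\rho(g)$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,

$$\mathbb E\big[(1+\beta\Gamma(\hat V,g))^{-1}\big]\le e^{-\beta\rho(g)/4}. \tag{10}$$

The definition of $\tau$ also gives $\nu(\hat V-g)^2\wedge1\le\nu_\tau^2+I_\tau^2$. Hence

$$\mathbb E[\nu(\hat V-g)^2\wedge1]\le(1+36^2)\rho(g). \tag{11}$$

**Step 3: The upper bound.** Define

$$\Lambda(f,g):=\sum_{j=1}^N\log\big(1+\beta\Gamma^j(f,g)\big),\qquad\hat g\in\operatorname*{argmin}_{g\in\mathcal G}\max_{f\in\mathcal G}\Lambda(f,g).$$

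If $m$ random variables $Z_i$ satisfy $\mathbb Ee^{Z_i}\le1$, then $\mathbb E\max_iZ_i\le\log m$ by Jensen's inequality. So (9) and (10) give

$$\mathbb E\max_f\Lambda(f,\hat V)\le\log m,\qquad\mathbb E\max_g\big(N\beta\rho(g)/4-\Lambda(\hat V,g)\big)\le\log m.$$

Since $\Lambda(\hat V,\hat g)\le\max_f\Lambda(f,\hat V)$, we get $\mathbb E\rho(\hat g)\le8\log m/(\beta N)$. Put $\varepsilon^2:=1\wedge(\log m/N)$. By (11), $\mathbb E[\nu(\hat g-\hat V)^2\wedge1]\le C_1\varepsilon^2$ for a universal $C_1$.

It remains to remove the truncation. Let $\tilde G$ follow $\hat g$ as long as $\nu_k(\hat g)\le1+1/\varepsilon$, and keep its last value afterwards. Then $\nu(\tilde G)\le2/\varepsilon$. Moreover, $\tilde G=\hat g$ outside the event

$$A:=\{\nu(\hat g-\hat V)>1\}\cup\{\nu(\hat V)>1/\varepsilon\},$$

and $\mathbb P(A)\le(C_1+8)\varepsilon^2$ by (8). Therefore

$$\mathbb E\nu(\tilde G-\hat V)\le\sqrt{C_1}\,\varepsilon+\frac2\varepsilon\mathbb P(A)+\sqrt{8\mathbb P(A)}\le C\varepsilon.$$

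The upper bound follows from $\|\cdot\|\le K\nu$.

**Step 4: The lower bound.** Let $D:=\lfloor\log_2m\rfloor$ and $\delta:=\frac18\sqrt{1\wedge(D/N)}$. Take $X$ from Lemma 4.3 and an independent index $\iota$, uniform on $\{1,\dots,D\}$. Let $\mathcal A_k=\sigma(\iota,X_1,\dots,X_k)$. For $b\in\{-1,1\}^D$, let $V$ be conditionally Bernoulli with parameter $\frac12+\delta b_\iota X_n$. The filter is $g_k^b=\frac12+\delta b_\iota X_k$. These at most $m$ predictors form $\mathcal G$.

If $b$ and $b'$ differ only in coordinate $i$, the Kullback–Leibler divergence between the training laws is at most

$$\frac ND\cdot\frac{(2\delta)^2}{3/16}\le\frac13.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. On a test input with $\iota=i$, the two filters are $2\delta\|X\|$ apart. So the expected errors of any rule under $b$ and $b'$ sum to at least $\delta\|X\|$ on this input. The law of the test input does not depend on $b$. Averaging over $b$ and the input gives

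$$R(m,N)\ge\frac\delta2\,\mathbb E\|X\|\ge\frac{\delta K}{192}.\qquad∎$$

**Corollary 4.5.** *Let $\log m\le N$. Then $R(m,N)$ is of order $\sqrt{\log m/N}$, uniformly in $n$, for the maximum norm and for the norm $(x_1^2+\sum_k(x_{k+1}-x_k)^2)^{1/2}$. For the $\alpha$-variation norm*

$$|x_1|+\sup_{k_0<k_1<\cdots}\Big(\sum_i|x_{k_{i+1}}-x_{k_i}|^\alpha\Big)^{1/\alpha},\qquad\alpha\ge1,$$

*the same holds if and only if $\alpha>2$.*

*Proof.* In the first two cases, $1\le K\le2$ by Doob's inequality and $K=1$ by orthogonality, respectively. Lépingle's (1976) inequality states that for $\alpha>2$, (7) holds for the $\alpha$-variation with a constant depending only on $\alpha$. For $\alpha\le2$, Brownian motion has infinite $\alpha$-variation almost surely. Sampling it on finer and finer grids shows that $K$ is unbounded in $n$. ∎

**Remark 4.6.** If $V$ is recorded with probability $p$ per path, the divergence in Step 4 is multiplied by $p$. Hence, for a uniform $\pi$ and $pN\ge\log m$, the last term of (4) is optimal in $m$, $p$ and $N$ up to a universal factor.

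### 4.3 Outputs Recorded at Other Times than the Inputs

Suppose the paths are i.i.d., the prediction times $t_k$ are $\mathcal A_k$-measurable, and a càdlàg output is recorded only at the points of an independent Poisson process of rate $\lambda$. Fix $0<\delta\le1/\lambda$ and let the recording continue for time $\delta$ after the last prediction. Assume

$$|\mathbb E[V_{t_k+t}-V_{t_k}\mid\mathcal A_k]|\le Lt\qquad(0\le t\le\delta).$$

Let $S_k$ be the waiting time from $t_k$ to the next record. Apply Theorem 4.1 to the output $V_{t_k+(S_k\bmod\delta)}$ with mask $\mathbf 1_{\{S_k<\delta\}}$ in every coordinate. The integer and fractional parts of $S_k/\delta$ are independent, so Assumption 2 holds with $p=1-e^{-\lambda\delta}\ge\lambda\delta/2$. The modified filter is within $L\delta$ of the original one. Thus, for every $\theta$,

$$\|\bar G-\hat V\|_{\mathcal S}\le5\|G^\theta-\hat V\|_{\mathcal S}+6L\delta+8\sqrt{\frac{2\log(1/\pi(\theta))}{\lambda\delta N}} .$$

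For $m$ models including the filter and large $N$, optimizing $\delta$ gives an error of order $(L\log m/(\lambda N))^{1/3}$, however many predictions lie between two records.

## 5 Examples

Throughout this section the paths are i.i.d.

### 5.1 Neural Jump ODEs and Nonparametric Classes

**Example 5.1.** Let $\Theta$ consist of the NJODEs of a fixed architecture with $S$ weights of $b$ bits each, with outputs mapped into $\mathcal V$. For uniform $\pi$, (4) reads

$$\|\bar G-\hat V\|_{\mathcal S}\le5\min_\theta\|G^\theta-\hat V\|_{\mathcal S}+8\sqrt{\frac{Sb\log2}{pN}}.$$

The last term involves neither the number of observations nor a stability constant of the recurrence. Giving prior mass $2^{-i}$ to the $i$-th architecture in a list adapts to the best one, at the cost of replacing $Sb$ by $Sb+i$.

More generally, suppose the filter lies in a class with a known $\varepsilon$-net in $\|\cdot\|_{\mathcal S}$ of size $\exp(A\varepsilon^{-\gamma})$ for each $\varepsilon>0$. Choosing $\Theta$ as such a net gives an error of order $(pN)^{-1/(2+\gamma)}$. For $s$-Hölder functions of $D$ bounded adapted features, this is $(pN)^{-s/(2s+D)}$. This rate is already optimal for a single prediction per path (Stone, 1982).

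### 5.2 Online Classification

**Example 5.2.** For a hidden state with $d$ classes, let $V_k$ be one half of its indicator vector. The $\ell^1$ distance between two such filters is the total variation distance between the conditional laws. Choose $q$ with $d^{1-1/q}\le2$, so that $|\cdot|\le|\cdot|_1\le2|\cdot|$. Then (4) holds in $\ell^1$ with doubled constants. The entire conditional law is therefore learned uniformly in time, with constants independent of the number of classes.

### 5.3 Optimal Stopping

Let $n$ be deterministic and finite, and let $V_k\in[0,1]$ be the reward for stopping at $k$. It is fully recorded in training but need not be observed at test time. The value process is

$$Y_k:=\operatorname*{ess\,sup}_{k\le\sigma\le n}\mathbb E[V_\sigma\mid\mathcal A_k],$$

where $\sigma$ ranges over $(\mathcal A_l)$-stopping times. Each model now supplies a prediction $G_k^\theta\in[0,1]$ and a stopping time $\sigma_k^\theta\in\{k,\dots,n\}$ for each $k$. Its error process is

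$$e_k^\theta:=|G_k^\theta-Y_k|+Y_k-\mathbb E[V_{\sigma_k^\theta}\mid\mathcal A_k].$$

We change only the settlement in Definition 3.1. For a buyer, meaning $h_k(\theta)>0$, replace $V_k$ in $\gamma_k(\theta)$ by $V_{\sigma_k^\theta}$. For a seller, replace it by the buyers' average reward

$$\bar V_k:=\frac{\sum_\theta W(\theta)h_k(\theta)_+V_{\sigma_k^\theta}}{\sum_\theta W(\theta)h_k(\theta)_+}.$$

If the denominator vanishes, nobody trades.

**Theorem 5.3.** *With this settlement,*

$$\|\bar G-Y\|_{\mathcal S}\le\inf_\theta\Big\{5\|e^\theta\|_{\mathcal S}+8\sqrt{\frac{\log(1/\pi(\theta))}N}\Big\}.$$

*Proof.* By Lemma 3.2, the amounts bought and sold agree. By the definition of $\bar V_k$, the gains of buyers and sellers cancel, so total wealth is conserved.

Given $W$ and $\mathcal A_k$, a buyer's expected settlement is at least $G_k^\theta-e_k^\theta$. A seller's is an average of values of stopping times, hence at most $Y_k\le G_k^\theta+e_k^\theta$. Thus (5) holds with $p=1$ and $e=\sup_ke_k^\theta$. All settlements lie in $[0,1]$, so (6) holds as well. Steps 3 and 4 of the proof of Theorem 4.1 now apply with $Y$ in place of $\hat V$. ∎

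**Remark 5.4.** Suppose the reward is adapted and $|G^\theta_k-Y_k|\le\varepsilon$ for all $k$. Let $\sigma_k^\theta$ be the first $l\ge k$ with $G_l^\theta\le V_l+\varepsilon$. This occurs no later than the first optimal stopping time, up to which $Y$ is a martingale. Hence $e_k^\theta\le3\varepsilon$.

For comparison, Egloff's (2005, Theorem 5.3) bound on the squared error of the Longstaff–Schwartz algorithm at one date carries a factor $16^w$, where $w$ is essentially the number of remaining dates. Theorem 5.3 uses a stronger notion of approximation error, but it controls all dates at once and has no error propagation.

## 6 The Limits of Objective Functions

### 6.1 All Consistent Objective Functions

Let $n$ be finite. The input is $u=(u_1,\dots,u_n)\in\mathcal U^n$, where $\mathcal U$ is an infinite set, and $\mathcal A_k=\sigma(u_1,\dots,u_k)$. The output path $v$ lies in a set $\mathcal Y\subset\mathcal V^n$, each coordinate projection of which has convex hull $\mathcal V$. This covers constant outputs, class labels, and outputs that agree before and after each observation. Assume that $\mathcal C:=\operatorname{int}\mathcal V$ is nonempty.

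An *objective function* is a map $\psi:\mathcal C^n\times\mathcal U^n\times\mathcal Y\to\mathbb R$ that is continuous in the predictions $x\in\mathcal C^n$. It may couple the predictions and use the whole input path. A law of $(u,v)$ is *admissible* if it has finite support and its filter takes values in $\mathcal C$.

We call $\psi$ *consistent* if, under every admissible law, the filter minimizes $\mathbb E\psi(\eta;u,v)$ over $\mathcal C$-valued predictors $\eta$. It is *strictly consistent* if this minimizer is almost surely unique. The Bregman score of a differentiable convex function $\varphi$ on $\mathcal C$ is

$$\ell_\varphi(x,v):=-\varphi(x)-\langle\nabla\varphi(x),v-x\rangle.$$

**Theorem 6.1.** *An objective function is consistent if and only if*

$$\psi(x;u,v)=\sum_{k=1}^n\ell_{\varphi_k}(x_k,v_k)+c(u,v), \tag{12}$$

*where each $\varphi_k=\varphi_k(\,\cdot\,;u_1,\dots,u_k)$ is convex and continuously differentiable. It is strictly consistent if and only if all these functions are strictly convex.*

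*Proof.* Under (12), the excess risk of $\eta$ is

$$\sum_k\mathbb E\big[\varphi_k(\hat V_k)-\varphi_k(\eta_k)-\langle\nabla\varphi_k(\eta_k),\hat V_k-\eta_k\rangle\big].$$

This proves sufficiency. Together with Step 1, it also proves the statement on strictness once (12) is known. It remains to show necessity.

Append an input $u_{n+1}$ that $\psi$ ignores. A *node* is an initial segment of the inputs. A *law at a node* is an admissible law concentrated on the inputs that start with this segment.

**Step 1: Every configuration occurs.** Fix $k$, $y\in\mathcal C$ and $v\in\mathcal Y$. There is a finitely supported law on $\mathcal Y$ that charges $v$ and has all coordinate means in $\mathcal C$: average $\delta_v$ with $n$ laws, the $l$-th of which has its $l$-th mean in $\mathcal C$. Give this law a small positive weight and mix it with another law, chosen so that the $k$-th mean becomes $y$. This is possible because $\mathcal C$ is open, and all means stay in $\mathcal C$. Using a deterministic input, we obtain at any node a law that charges $v$ and has $k$-th mean $y$.

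Next, take a node of length $k$, a law $\omega$ at one of its children, and $x_k\in\mathcal C$. Give $\omega$ a small positive weight and mix it with a suitable law at another child. This yields a law at the node with $\hat V_k=x_k$ and with conditional law $\omega$ at the first child.

By iteration, for any $u,v$ and $x_k,\dots,x_n$, some law at $(u_1,\dots,u_k)$ charges $(u,v)$ and has the filter values $x_k,\dots,x_n$ along $u$.

**Step 2: The induction.** Call a function $\psi(x_k,\dots,x_n;u,v)$, continuous in the predictions, *consistent at a node* of length $k$ if the filter minimizes its risk for all laws at that node. We show by backward induction that it has the form (12) on that node, with the sum starting at $k$. For $k=n+1$ there is nothing to prove.

Let $k\le n$, and write $x=x_k$ and $z=(x_{k+1},\dots,x_n)$. For every $x$, the function $\psi(x,\cdot)$ is consistent at every child. Otherwise we could extend the offending law as in Step 1 and improve on the filter at that child.

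For a law $\omega$ at a child, put

$$S(x,\omega):=\mathbb E_\omega\psi(x,\hat V^\omega_{k+1},\dots,\hat V^\omega_n;u,v),\qquad y(\omega):=\mathbb E_\omega v_k.$$

For laws $\omega_i$ at distinct children and a probability vector $\lambda$, consistency implies

$$\sum_i\lambda_iS(\cdot,\omega_i)\ \text{ is minimized at }\ \sum_i\lambda_iy(\omega_i). \tag{13}$$

**Step 3: The first prediction enters through a Bregman score.** Fix $x^\circ,x\in\mathcal C$. Take finitely many laws $\omega_i$ at distinct children, and real numbers $\mu_i$ with $\sum_i\mu_i=0$ and $\sum_i\mu_iy(\omega_i)=0$.

Give the $\omega_i$ equal weights with a small total $\kappa>0$. Give the weights $(1-\kappa)(1-t)$ and $(1-\kappa)t$ to laws $\omega_-$ and $\omega_+$ at two further children. By Step 1, these can be chosen so that the overall mean is $x(t):=x^\circ+t(x-x^\circ)$ for $t\in[0,1]$.

For small $|\epsilon|$, adding $\epsilon\mu_i$ to the weight of $\omega_i$ gives another probability vector with the same mean. Let $F_\epsilon(t)$ be the corresponding minimum in (13). It is continuous and concave in $t$, with supergradient

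$$(1-\kappa)\big(S(x(t),\omega_+)-S(x(t),\omega_-)\big).$$

This does not depend on $\epsilon$, so neither does its integral $F_\epsilon(1)-F_\epsilon(0)$. Therefore

$$\sum_i\mu_i\big(S(x,\omega_i)-S(x^\circ,\omega_i)\big)=0. \tag{14}$$

Now choose two families of $d+1$ laws with affinely independent means, at $2d+2$ distinct children. On each family, interpolate $S(x,\omega)-S(x^\circ,\omega)$ by an affine function of $y(\omega)$. By (14), each interpolant is correct for all laws at children outside its own family. The two interpolants thus coincide, and for every $\omega$,

$$S(x,\omega)-S(x^\circ,\omega)=a(x)+\langle b(x),y(\omega)\rangle,$$

with $a$ and $b$ continuous. By (13), $a(x)+\langle b(x),y\rangle$ is minimized at $x=y$. Hence

$$\varphi(y):=\max_x\big(-a(x)-\langle b(x),y\rangle\big)$$

is convex with the continuous subgradient $-b$. So $\varphi$ is continuously differentiable, and $a(x)+\langle b(x),v_k\rangle=\ell_\varphi(x,v_k)$.

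**Step 4: The later predictions decouple.** Fix $x$ and a child. The two functions

$$\psi(x,z;u,v)-\ell_\varphi(x,v_k)\qquad\text{and}\qquad\psi(x^\circ,z;u,v)$$

are consistent at this child. By Step 3, they have the same minimal risk under every law there.

Given $(z;u,v)$, choose by Step 1 a law $\omega$ at the child that charges $(u,v)$ and has filter $z$ along $u$. Regard the common minimal risk as a function of unnormalized positive weights on the support of $\omega$. Near $\omega$, it is concave. Each of the two functions, evaluated at the filter, gives a supergradient that is continuous in the weights. The minimal risk is therefore differentiable, and the two supergradients agree. Their $(u,v)$-components yield

$$\psi(x,z;u,v)=\ell_\varphi(x,v_k)+\psi(x^\circ,z;u,v).$$

The induction hypothesis applies to the last term at each child, which completes the proof. ∎

By (12), the effect of one prediction on a consistent objective never depends on another prediction. Moreover, $\ell_\varphi(x,v)-\ell_\varphi(v,v)=o(|x-v|)$ as $x\to v\in\mathcal C$. So both the coupling and the $L^1$ aspect of (1) are incompatible with consistency. Beyond (2), the only freedom is an adapted choice of convex functions.

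### 6.2 No Objective Function Attains the Optimal Rate

**Theorem 6.2.** *Let $n,N\ge1$ and $\varepsilon:=\frac1{50}\sqrt{1\wedge(n/N)}$. For a constant binary output, there is a class $\mathcal G$ of at most $n+2$ predictors with the following property. For every strictly consistent objective function, there is a law with $\hat V\in\mathcal G$ such that, with probability at least $3/512$, every minimizer $g\in\mathcal G$ of the empirical objective on $N$ i.i.d. paths satisfies*

$$\max_k|g_k-\hat V_k|=\varepsilon\quad\text{on every path in the support of the law.}$$

*On the same problem, the market filter with uniform $\pi$ satisfies $\|\bar G-\hat V\|_{\mathcal S}\le8\sqrt{\log(n+2)/N}$.*

The objective function may depend on $n$, $N$ and $\mathcal G$. For all $N\le n$, the class is the same and $\varepsilon=1/50$. Thus of order $n$ paths are needed for an accuracy and confidence that the market filter reaches with of order $\log n$ paths.

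*Proof.* **Step 1: The class.** Label $n+1$ elements of $\mathcal U$ by $0,\dots,n$. The input $u_1$ takes these values, and all later inputs are fixed. The output $V$ is an independent fair coin, so $\hat V\equiv\frac12$. Let $\mathcal G$ consist of this constant and of the predictors

$$g_k^i:=\tfrac12+\varepsilon\,\mathbf 1\{i+u_1\equiv0\text{ or }i+u_1\equiv k\pmod{n+1}\},\qquad i=0,\dots,n.$$

Each $g^i$ has maximal error $\varepsilon$ on every path. It suffices to find a law of $u_1$ under which, with the stated probability, some $g^i$ has a strictly smaller empirical objective than $\hat V$.

**Step 2: Some error is weighted too little.** Take $\varphi_k$ from Theorem 6.1 and put

$$w_k(u_1):=\varphi_k'(\tfrac12+\varepsilon)-\varphi_k'(\tfrac12)>0.$$

By convexity, raising the $k$-th prediction from $\frac12$ to $\frac12+\varepsilon$ changes the objective by at most $w_k(u_1)(\frac12+\varepsilon-V)$.

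Let $a$ minimize $\sum_kw_k(a)$, and let $k_0$ minimize $w_k(a)$. Choose $i$ and $a'$ with $i+a\equiv k_0$ and $i+a'\equiv0$. On input $a'$, the predictor $g^i$ deviates at all points. Rescale the objective so that their total weight is $1$. On input $a$, it deviates only at $k_0$, and this weight is at most $1/n$.

**Step 3: Rare paths dominate the empirical objective.** Put $\lambda:=1\vee(N/n)$. Let $u_1=a'$ with probability $\lambda/N$, and $u_1=a$ otherwise. Let $T$ count the training paths with input $a'$. Let $w^j$ be the total weight of the deviations of $g^i$ on path $j$, and put $Z:=\sum_jw^j(2V^j-1)$. The summed objective of $g^i$ minus that of $\hat V$ is at most

$$\varepsilon(T+\lambda)-Z/2. \tag{15}$$

We use the Paley–Zygmund inequality $\mathbb P(\zeta\ge t\,\mathbb E\zeta)\ge(1-t)^2(\mathbb E\zeta)^2/\mathbb E\zeta^2$, valid for $\zeta\ge0$ and $0<t<1$. Since $\mathbb ET=\lambda$ and $\mathbb ET^2\le2\lambda^2$, it gives $\mathbb P(T\ge\lambda/2)\ge1/8$. With Markov's inequality,

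$$\mathbb P(\lambda/2\le T\le16\lambda)\ge1/16.$$

Given the inputs, $Z$ is symmetric with variance at least $T$, and its fourth moment is at most three times the squared variance. Applying Paley–Zygmund to $Z^2$ shows that $Z\ge\sqrt T/2$ with conditional probability at least $3/32$.

On the intersection of these two events,

$$\varepsilon(T+\lambda)\le3\varepsilon T\le12\varepsilon\sqrt{\lambda T}=\tfrac{12}{50}\sqrt T<Z/2.$$

So (15) is negative with probability at least $3/512$. The bound for the market filter is (4). ∎

**Remark 6.3.** This class can be realized by an NJODE of fixed size with one trainable parameter. The hidden state stores $u_1$ and the index $k$. The readout adds four tent functions, and the parameter is the shift $i$. A shift far out of range gives the constant predictor.

## 7 Conclusion

Learning a filter uniformly along the path has the same worst-case statistical rate as learning a single conditional expectation. For constant scalar outputs, the attainable accuracy in every other path norm is determined by the corresponding martingale inequality.

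Minimizing an objective function cannot reach the uniform rate. Consistency forces an objective to fix the weight of each prediction without regard to the other predictions. The procedures of Sections 3 and 4 instead place weight according to how two predictions have disagreed so far. An efficient implementation of this principle for large networks remains open.

## Appendix A: Two Lemmas on Martingale Inequalities

### A.1 Proof of Lemma 4.2

We use Burkholder's method, as in Beiglböck and Nutz (2014). Some slack in the constant provides the bound on the position. Define

$$B_k(x_1,\dots,x_k):=\sup_X\big\{\mathbb E\nu(x^{[k]}+X)^2-16\,\mathbb EX_n^2\big\},$$

where $X$ ranges over finitely valued martingales with $X_1=\dots=X_k=0$. This function is lower semicontinuous. Taking $X=0$ for the lower bound and using (8) for the upper bound gives

$$\nu_k^2\le B_k\le2\nu_k^2. \tag{16}$$

Fix $k<n$ and $x_1,\dots,x_k$, and put

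$$F(t):=B_{k+1}(x_1,\dots,x_k,x_k+t)-16t^2-B_k(x_1,\dots,x_k).$$

Let $\zeta$ be a finitely valued centered increment. Following it by nearly optimal martingales for $B_{k+1}$, and using orthogonality of increments, shows that $\mathbb EF(\zeta)\le0$. Taking $\zeta=0$ and then two-point laws gives $F(0)\le0$ and

$$\xi_k:=\sup_{t>0}\frac{F(t)}t\le\inf_{t<0}\frac{F(t)}t.$$

Thus $\xi_k$ is finite and $F(t)\le\xi_kt$ for all $t$. By lower semicontinuity, the supremum can be taken over rational $t$, so $\xi_k$ is Borel.

By (16), $F(t)\ge-16t^2-\nu_k^2$. Hence $16t^2+\xi_kt+\nu_k^2\ge0$ for all $t$, which forces $|\xi_k|\le8\nu_k$. Set $\xi_n:=0$ and

$$H_k:=64x_k-\xi_k,$$

so that $|H_k|\le72\nu_k$.

Write $\delta_l:=x_{l+1}-x_l$. Summing the inequalities $B_{l+1}-B_l-16\delta_l^2\le\xi_l\delta_l$ and using (16) yields

$$\sum_{l<k}\xi_l\delta_l\ge\nu_k^2-2x_1^2-16\sum_{l<k}\delta_l^2.$$

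Finally, summation by parts gives

$$\begin{aligned}\sum_{l\le k}(H_l-H_{l-1})x_l&=32\Big(x_k^2+x_1^2+\sum_{l<k}\delta_l^2\Big)-\xi_kx_k+\sum_{l<k}\xi_l\delta_l\\&\ge\nu_k^2+32x_k^2-8\nu_k|x_k|\ \ge\ \tfrac12\nu_k^2.\qquad∎\end{aligned}$$

### A.2 Proof of Lemma 4.3

This is a good-$\lambda$ argument in the sense of Burkholder (1973); compare Martínez and Torrea (2000). Put $\kappa:=K/12$. Suppose that for every martingale bounded by $1$, its norm is at least $\kappa$ with probability less than $1/8$.

Let $X$ be any square-integrable martingale. Multiplying by an independent random sign, we may assume that it is centered. Realize its law on a Brownian filtration, generating $X_k$ from $X_1,\dots,X_{k-1}$ and the Brownian increment over $[k-1,k]$. Conditional expectations of $X_n$ then extend it to a continuous martingale $(X_t)_{0\le t\le n}$ with $X_0=0$. Set

$$Z_t:=(X_{t\wedge k})_{k\le n},\qquad Z^\star:=\max_t\|Z_t\|,\qquad X^\star:=\max_t|X_t|.$$

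Both maxima are square-integrable.

Fix $\lambda>0$. On $\{Z^\star\ge\lambda\}$, let $\sigma$ be the first time with $\|Z_t\|=\lambda$. Let $\sigma'$ be the first later time with $\|Z_t-Z_\sigma\|=\lambda$ or $|X_t-X_\sigma|=\lambda/\kappa$, and let $\sigma'=n$ if there is none. Conditionally on $\{Z^\star\ge\lambda\}$, the coordinates of

$$\frac\kappa\lambda(Z_{\sigma'}-Z_\sigma)=\frac\kappa\lambda\big(X_{(k\vee\sigma)\wedge\sigma'}-X_\sigma\big)_{k\le n}$$

form a martingale bounded by $1$, by optional sampling. Its norm equals $\kappa$ on the event $\{Z^\star\ge2\lambda,\ X^\star<\lambda/(2\kappa)\}$. Therefore

$$\mathbb P(Z^\star\ge2\lambda)\le\mathbb P\big(X^\star\ge\lambda/(2\kappa)\big)+\tfrac18\mathbb P(Z^\star\ge\lambda).$$

Integrating against $2\lambda\,d\lambda$ and applying Doob's inequality gives

$$\mathbb E\|X\|^2\le\mathbb E(Z^\star)^2\le32\kappa^2\,\mathbb E(X^\star)^2\le128\kappa^2\,\mathbb EX_n^2=\tfrac89K^2\,\mathbb EX_n^2.$$

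Since $X$ was arbitrary, this contradicts the minimality of $K$. ∎
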